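# Agnostic Learning of Efficient Markov Networks with Short Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a learner that predicts nearly as well as the best feature graph with short contexts, whatever distribution generates the data. A feature graph has context width $L$ if at most $L$ feature tests determine whether any given node is used. Such graphs can have large treewidth even for $L=3$. For fixed context width and feature length, our algorithm runs in time polynomial in the number of variables $n$, the height of the graph and the sample size $N$. Its expected KL divergence exceeds that of any such graph by $\tilde O(W/N)$, where $W$ is the total size of the graph's scopes. For feature trees of size $s$ and depth $D$ with features of length $k$, the excess is $O\big((sD(D+k\log n)+s\log N)/N\big)$, and the time per example is $n^{O(kD)}$. The guarantee of Gogate, Webb and Domingos needs a recursive independence assumption, a lower bound $c$ on branch probabilities, and a factor $(1/c)^D$ in the sample size. Ours needs none of these. The price is that we output an autoregressive model instead of a feature graph. On complete depth-$L$ trees, our rate is optimal up to a factor $O(L+\log(nN))$.

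## 1 Introduction

Markov networks of low treewidth support exact inference, but many domains are simple only within contexts: which variables interact depends on the values of other variables [5]. Feature trees and feature graphs, introduced by Gogate, Webb and Domingos [12] as a form of AND/OR graph [10], capture this. They alternate between conditioning on a feature and splitting the variables into independent groups. Inference is linear in their size, regardless of treewidth.

The main theorem of [12] analyzes a recursive learner, LEM, under two assumptions. First, conditioned on *every* short feature, the distribution must be covered by small, nearly independent sets of variables, and this must continue to hold recursively. Second, each branch must receive at least a fraction $c$ of the data that reaches its parent. With a sample size proportional to $(1/c)^D$, where $D$ is the maximum length of a leaf feature, LEM then returns a tree in which each split has small conditional mutual information. The theorem does not compare this tree with the best one. It also need not apply to a distribution that is exactly a small feature tree, because one unhelpful feature can violate the first assumption.

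Other guarantees restrict the structure or assume that it is known. Chow and Liu [9] find the best tree-shaped network for any distribution, but the corresponding problem for treewidth two is NP-hard [17]. Narasimhan and Bilmes [14] and Chechetka and Guestrin [7] learn thin junction trees when the distribution is of that form, or close to it. Bhattacharyya et al. [2] use online learning to obtain efficient agnostic learners (ones that assume nothing about the distribution) for trees and for chordal networks of bounded in-degree with a known skeleton. Aden-Ali and Ashtiani [1] bound the sample complexity of tree-shaped sum-product networks. Leland and Choi [13] give tight bounds and an efficient estimator for deterministic circuits whose structure is known and correct. Blanc et al. [3] learn decision tree distributions with uniform leaves, using conditional samples or monotonicity. We know of no published efficient agnostic learner for feature trees or graphs of unknown structure.

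Our algorithm never decides how to split the variables. It reads them in a fixed order and keeps a table of forecasts indexed by short contexts. Any feature graph can be made to predict the next variable by reversing arcs with Bayes' rule, and reversal conserves total log-loss. That loss is a sum over nodes, so each forecast can be replaced separately by a mixture of all the ways it might have been computed. One table then competes with all graphs at once. The ingredients are known: arc reversal [16], including its context-specific form [8]; mixtures that learn only when a condition holds [11]; networks of locally trained log-loss predictors [18]; and averaging online predictions [19, 2]. Our contribution is the table and its comparison with feature graphs of unknown structure.

We prove a regret bound for arbitrary data sequences (Theorem 1) and convert it into guarantees in KL divergence (Theorem 2, the main result). Both apply to graphs of a given context width and height, and the running time is exponential in the width. We then specialize to feature trees and to the setting of [12], show how to answer conditional queries, and give lower bounds.

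## 2 Background: Feature Graphs and Context Width

Let $V=\{x_1,\dots,x_n\}$ be binary variables, with $n\ge2$, and let $x$ denote an assignment. Logarithms are natural. Fix a finite nonempty set $\mathcal F$ of Boolean functions of $x$, called *features*. In [12] these are the conjunctions of at most $k$ literals, so $|\mathcal F|\le(2n+1)^k$. A *test* is a condition $[F=\beta]$ with $F\in\mathcal F$ and $\beta\in\{0,1\}$. A *context* is a set of tests, and $x$ satisfies it if $x$ passes all of them. Running times count feature evaluations and arithmetic operations on real numbers.

**Definition 1.** A **feature graph** $G$ is a rooted directed acyclic graph in which each node has a nonempty *scope*, a subset of $V$. There are three kinds of nodes.

- An *A-node* has F-nodes or leaves as children, and their scopes partition its own. The root is an A-node with scope $V$.
- An *F-node* $v$ has a feature $F_v\in\mathcal F$, a distribution $p_v$ on $\{0,1\}$, and two A-node children $v^0,v^1$ with the same scope as $v$.
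- A *leaf* $v$ has a scope $\{x_i\}$ and a distribution $p_v$ on $\{0,1\}$. We put $F_v=x_i$.

F-nodes and leaves are the *weighted* nodes. At an assignment $x$, the root is *active*, an active A-node activates all its children, and an active F-node $v$ activates $v^{F_v(x)}$. We set
$$G(x)=\prod_{v\text{ weighted and active at }x}p_v(F_v(x)).$$

The *size* $s$ is the number of weighted nodes, and the *volume* $W$ is the sum of the sizes of their scopes. The *height* $h(v)$ is the largest number of F-nodes on a path starting at $v$. The height of $G$ is that of its root. If $G$ is a tree, we call it a *feature tree* and call its height its *depth*. Always $n\le s\le W\le ns$. A tree of depth $D$ has $W\le(D+1)s$, because each variable in the scope of an F-node labels a leaf below it, and each leaf has at most $D$ F-node ancestors.

Each active non-leaf node passes each variable in its scope to exactly one child that it activates. Hence:

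> **Path property.** For every $x$ and $i$, the active nodes whose scope contains $x_i$ form a single path from the root to a leaf.

In particular, the active nodes form a tree. If each F-node averaged its two children with weights $p_v$, the graph would compute a probability distribution, and $G(x)$ would be one term of its value at $x$. So $\sum_xG(x)\le1$. We allow a sum below one, and in all cases write $\mathrm{KL}(P\|G)=\sum_xP(x)\ln(P(x)/G(x))\ge0$.

**Definition 2.** A feature graph has **context width** at most $L$ if each weighted node $v$ can be given a context $C_v$ of at most $L$ tests such that:

1. $v$ is active at $x$ exactly when $x$ satisfies $C_v$;
2. $C_v=\emptyset$ for every child $v$ of the root;
3. $C_{v'}\subseteq C_v\cup\{[F_v=\beta]\}$ for every F-node $v$ and every child $v'$ of $v^\beta$.

A feature tree of depth $D$ has context width at most $D$: take $C_v$ to be the tests on the path to $v$. To *branch on* $x_i$ means to use an F-node $v$ with feature $x_i$ and give $v^\beta$ a leaf that fixes $x_i=\beta$.

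**Example 1.** Take $\mathcal F=V$. The AND/OR graph of a junction tree of treewidth $w$ branches once for each variable and each assignment to its at most $w$ relevant ancestors [10]. It has context width at most $w+1$. Cutset networks [15] with $d$ levels of branching above tree-shaped networks have context width at most $d+2$.

For a case of large treewidth, arrange $x_2,\dots,x_n$ in a square grid. Let $x_1$ choose between two Markov chains, one winding along the rows and one along the columns. This graph has size $O(n)$ and context width 3. For generic parameters its Markov network contains the grid, and so has treewidth at least $\sqrt{n-1}$.

Gogate et al. place weights only on leaves and then normalize. Their trees of depth $D$ with features of length $k$ are covered by Definition 1. Branch on the unassigned variables of each feature, one at a time. The subtrees below each of their A-nodes then depend on disjoint sets of unassigned variables, so the distribution factorizes, with unmentioned variables uniform. The result is a feature tree over $\mathcal F=V$ of depth at most $kD$ and size $O(n2^{kD})$ that represents the same distribution.

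## 3 Learning Without Choosing a Structure

The learner sees examples $x^1,\dots,x^N$ in rounds. A *forecast* is a strictly positive distribution on $\{0,1\}$. We use two standard forecasters [6] and include their short analyses. The first combines candidate forecasts, which may change arbitrarily between rounds.

---

**Algorithm 1: MIX**

**Input:** A finite set of candidates with a prior $\pi$.

Initialize $w_g=\pi_g$ for each candidate $g$.

**Forecast:** Given the candidates' current forecasts $q_g$, return $q=\sum_gw_gq_g\big/\sum_gw_g$.

**Update** with an outcome $y$, if requested in this round: set $w_g\leftarrow w_gq_g(y)$ for all $g$.

---

**Lemma 1.** *For every candidate $g$, summing over the rounds in which MIX is updated,*
$$\sum-\ln q(y)\le\sum-\ln q_g(y)+\ln(1/\pi_g).$$

*Proof.* The total weight starts at 1, and each update multiplies it by $q(y)$. At the end it is at least $w_g=\pi_g\prod q_g(y)$. ∎

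The second is Laplace's rule. After $r$ outcomes, of which $r_y$ equal $y$, it forecasts $e(y)=(r_y+1)/(r+2)$.

**Lemma 2.** *On any sequence of at most $N$ outcomes, and for any distribution $p$ on $\{0,1\}$,*
$$\sum-\ln e(y)\le\sum-\ln p(y)+\ln(N+1).$$

*Proof.* For a sequence of length $r$ with $r_1$ ones, $\prod e(y)=\big[(r+1)\binom r{r_1}\big]^{-1}$, whereas $\binom r{r_1}\prod p(y)\le1$. ∎

Fix bounds $L\ge1$ on the context width and $H\ge1$ on the height, and put $K=2^{L+1}H$. Our table is indexed by the positions that a node could occupy. A position does not include a scope, which is what keeps the table small.

**Definition 3.** An **address** is a pair $a=(C,h)$, where $C$ is a context of at most $L$ tests and $0\le h\le H$. For $h\ge1$ and $F\in\mathcal F$, a **link** of $(a,F)$ is a pair of addresses $\ell=(a_0,a_1)$, with $a_\beta=(C_\beta,h_\beta)$, such that $C_\beta\subseteq C\cup\{[F=\beta]\}$ and $h_\beta<h$.

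Each $(a,F)$ with $h\ge1$ has between 1 and $K^2$ links. The learner computes three kinds of forecast:

- $u_{i,a}$ forecasts $x_i$ from $x_1,\dots,x_{i-1}$, supposing that the context of $a$ holds;
- $b_{i,a,F}$ forecasts $F(x)$ from $x_1,\dots,x_i$, under the same supposition;
- $o_i$ is the final forecast of $x_i$.

Every occurrence of MIX below is a separate instance, whose weights persist between rounds.

---

**Algorithm 2: LAR (Learning by Arc Reversal)**

**Input:** Features $\mathcal F$, bounds $L$ and $H$, and examples $x^1,\dots,x^N$.

For $t=1,\dots,N$, with $x=x^t$:

1. For each context $C$ of at most $L$ tests and each $F\in\mathcal F\cup V$, let $e_{C,F}$ be Laplace's forecast of $F$ from the earlier examples satisfying $C$. For each $a=(C,h)$ with $h\ge1$ and each $F\in\mathcal F$, set $b_{0,a,F}=e_{C,F}$.
2. For $i=1,\dots,n$:
   - **(a)** Visit the addresses $a=(C,h)$ in order of increasing $h$. If $h=0$, set $u_{i,a}=e_{C,x_i}$. Otherwise, for each $F\in\mathcal F$ and each link $\ell=(a_0,a_1)$ of $(a,F)$, form the joint distribution
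   $$J_{a,F,\ell}(\beta,\xi)=b_{i-1,a,F}(\beta)\,u_{i,a_\beta}(\xi).$$
   Let $u_{i,a}$ be the MIX of the marginals $\sum_\beta J_{a,F,\ell}(\beta,\cdot)$, with a uniform prior on the pairs $(F,\ell)$.
   - **(b)** Let $o_i$ be the MIX of $u_{i,(\emptyset,h)}$, $0\le h\le H$, with a uniform prior.
   - **(c)** Read $x_i$. For each $a$ with $h\ge1$ and each $F\in\mathcal F$, let $b_{i,a,F}$ be the MIX of $b_{i-1,a,F}$ and the posteriors $J_{a,F,\ell}(\cdot\mid\xi=x_i)$. The first candidate has prior $n/(n+1)$, and the links share the rest equally.
3. Update each mixer $o_i$ with $x_i$. At each address $a$ whose context $x$ satisfies, update the mixers $u_{i,a}$ with $x_i$ and the mixers $b_{i,a,F}$ with $F(x)$.

For any assignment $x$, let $Q_t(x)=\prod_io_i(x_i)$, computed by steps 1 and 2 with the weights and counts held at the start of round $t$.

**Output:** $Q=\frac1N\sum_tQ_t$.

---

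Contexts may involve variables that have not yet been read. This is harmless, because contexts are checked only after the example is complete.

**Lemma 3.** *Each $Q_t$ is a probability distribution determined by $x^1,\dots,x^{t-1}$, and $Q_t(x)\ge(N+1)^{-n}$ for all $x$. One round takes time*
$$\tau=O\big(nH^3\,4^L(2|\mathcal F|+1)^{L+1}\big).$$

*Proof.* By induction, all forecasts are strictly positive, and $u_{i,a}$, $b_{i-1,a,F}$ and $o_i$ depend on the current example only through $x_1,\dots,x_{i-1}$. So $Q_t$ is a distribution. By induction on $h$, each $u_{i,a}$ is a convex combination of Laplace forecasts, and hence so is $o_i$. These forecasts have entries at least $1/(N+1)$. Finally, there are at most $(H+1)(2|\mathcal F|+1)^L$ addresses, and each takes $O(|\mathcal F|K^2)$ operations per variable. ∎

### 3.1 Theoretical Guarantees

Call a feature graph *admissible* if its features lie in $\mathcal F$, its context width is at most $L$, and its height is at most $H$. For an admissible graph $G$ of size $s$ and volume $W$, define
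$$\kappa=\ln\big((n+1)|\mathcal F|K^4\big),\qquad R(G)=\kappa W+s\big(1+\ln(N+1)\big).$$
Note that $\kappa=O(L+\log(nH|\mathcal F|))$. The algorithm is not told $s$ or $W$.

**Theorem 1.** *For every sequence $x^1,\dots,x^N$ and every admissible $G$,*
$$\sum_{t=1}^N-\ln Q_t(x^t)\le\sum_{t=1}^N-\ln G(x^t)+R(G).$$

*Proof.* Give each weighted node $v$ the address $a(v)=(C_v,h(v))$. By Definition 2, the forecasters at $a(v)$ are updated exactly in the rounds in which $v$ is active. Write $\sum_{t:v}$ for a sum over these rounds, and suppress $t$ in forecasts and examples.

If $v$ is an F-node with $x_i$ in its scope, let $v[i,\beta]$ be the child of $v^\beta$ whose scope contains $x_i$. Define
$$
\begin{aligned}
U_i(v)&=\sum_{t:v}-\ln u_{i,a(v)}(x_i) &&\text{for weighted nodes with $x_i$ in scope},\\
U_i^{\downarrow}(v)&=\sum_{t:v}-\ln u_{i,a(v[i,F_v(x)])}(x_i) &&\text{for F-nodes with $x_i$ in scope},\\
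B_i(v)&=\sum_{t:v}-\ln b_{i,a(v),F_v}(F_v(x)) &&\text{for all F-nodes and $0\le i\le n$}.
\end{aligned}
$$

*One node.* Let $v$ be an F-node with $x_i$ in its scope. The pair $\ell=(a(v[i,0]),a(v[i,1]))$ is a link of $(a(v),F_v)$, and it is the same in every round. Put $J=J_{a(v),F_v,\ell}$ and $\beta=F_v(x)$. In each round, Bayes' rule gives
$$\Big(\sum_{\beta'}J(\beta',x_i)\Big)\cdot J(\beta\mid x_i)=b_{i-1,a(v),F_v}(\beta)\cdot u_{i,a(v[i,\beta])}(x_i).$$
The first factor on the left is a candidate for $u_{i,a(v)}$, with prior at least $1/(|\mathcal F|K^2)$. The second is a candidate for $b_{i,a(v),F_v}$, with prior at least $1/((n+1)K^2)$. Applying Lemma 1 to both mixers and adding gives
$$U_i(v)+B_i(v)\le U_i^{\downarrow}(v)+B_{i-1}(v)+\kappa.\tag{1}$$
If $x_i$ is not in the scope of $v$, we apply Lemma 1 to the candidate $b_{i-1,a(v),F_v}$ instead:
$$B_i(v)\le B_{i-1}(v)+1/n.\tag{2}$$
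These inequalities hold for each node separately, so it does not matter whether nodes share an address.

*One variable.* Let $\rho_i$ be the child of the root whose scope contains $x_i$. By the path property, in each round the active weighted nodes containing $x_i$ form a sequence $\rho_i=v_1,\dots,v_r$. Here $v_r$ is a leaf and $v_{j+1}=v_j[i,F_{v_j}(x)]$. The contribution of this round to $U_i^{\downarrow}(v_j)$ therefore equals its contribution to $U_i(v_{j+1})$. Telescoping in each round gives
$$\sum_{\substack{\text{F-nodes }v\\ x_i\in\mathrm{scope}(v)}}\big(U_i(v)-U_i^{\downarrow}(v)\big)=U_i(\rho_i)-\sum_{\text{leaves }v\text{ for }x_i}U_i(v).\tag{3}$$

*All variables.* Let $W_F$ and $s_F$ be the volume and size counted over F-nodes only. Sum (1) and (2) over all $i$ and all F-nodes, and use (3). The terms $B_i(v)$ telescope in $i$, leaving
$$\sum_iU_i(\rho_i)+\sum_{\text{F-nodes }v}B_n(v)\le\sum_{\text{F-nodes }v}B_0(v)+\sum_i\sum_{\text{leaves }v\text{ for }x_i}U_i(v)+\kappa W_F+s_F.$$
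Each $B_n(v)$ is nonnegative and can be dropped. Each term in the sums on the right is the loss of the Laplace forecaster $e_{C_v,F_v}$ on the rounds in which $v$ is active. By Lemma 2 with $p=p_v$, these terms total at most $\sum_t-\ln G(x^t)+s\ln(N+1)$.

Finally, $\rho_i$ is always active and has address $(\emptyset,h(\rho_i))$. Lemma 1 for the mixers $o_i$ gives
$$\sum_t-\ln Q_t(x^t)\le\sum_iU_i(\rho_i)+n\ln(H+1).$$
The theorem follows because $\ln(H+1)\le\kappa$, $W_F+n\le W$ and $s_F\le s$. ∎

#### 3.1.1 Sample Complexity and Probabilistic Performance Guarantees

Now let the examples be independent draws from an arbitrary distribution $P$. For the high-probability bound we need a moment inequality of a standard kind.

**Lemma 4.** *Let $g>0$ satisfy $\sum_xg(x)\le1$. For $x\sim P$, let $Z=\ln(P(x)/g(x))$ and $\mu=\mathbb EZ$. Suppose that $Z\le M$ always, where $M\ge1$. Then for $|\lambda|\le1/M$,*
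$$\mathbb Ee^{\lambda Z}\le\exp(\lambda\mu+3M\lambda^2\mu).$$

*Proof.* Put $\phi(z)=e^{-z}-1+z\ge0$. Since $\mathbb Ee^{-Z}\le1$, we have $\mathbb E\phi(Z)\le\mu$. Also $e^{\lambda z}=1+\lambda z+\phi(-\lambda z)$. So it suffices to show that $\phi(-\lambda z)\le3M\lambda^2\phi(z)$ for $z\le M$.

For $z\le0$, the power series gives $\phi(-\lambda z)\le\sum_{j\ge2}|\lambda z|^j/j!\le\lambda^2\phi(z)$.

For $0\le z\le M$, we have $|\lambda z|\le1$, so $\phi(-\lambda z)\le\lambda^2z^2$. The function $(2+z)\phi(z)-z^2=(2+z)e^{-z}-2+z$ vanishes at 0 and has derivative $1-(1+z)e^{-z}\ge0$. Hence $z^2\le(2+z)\phi(z)\le3M\phi(z)$. ∎

**Theorem 2 (Agnostic performance guarantees).** *Let $P$ be any distribution on $\{0,1\}^n$, and run LAR on $N\ge2$ independent samples from $P$. This takes time $O(N\tau)$. For every fixed admissible graph $G$, of size $s$, the output $Q$ satisfies*
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|G)+\frac{R(G)}N.\tag{4}$$
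*Moreover, for any $\alpha\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{KL}(P\|Q)\le(1+\alpha)\,\mathrm{KL}(P\|G)+\frac{2R(G)+32\,\alpha^{-1}s\ln(2N)\ln(2/\delta)}N.\tag{5}$$

*Proof.* Assume that $\mathrm{KL}(P\|G)$ is finite, since otherwise there is nothing to prove. Let $Z_t=\ln(P(x^t)/Q_t(x^t))$. Its expectation given the earlier examples is $\mu_t=\mathrm{KL}(P\|Q_t)$. By convexity, $\mathrm{KL}(P\|Q)\le\frac1N\sum_t\mu_t$. Taking expectations in Theorem 1 gives (4).

For (5), form $G'$ from $G$ by replacing each $p_v$ with $(1-\frac1N)p_v+\frac1{2N}$. Then $G'$ is admissible and $R(G')=R(G)$. Also
$$G'(x)\ge(2N)^{-s},\qquad\mu':=\mathrm{KL}(P\|G')\le\mathrm{KL}(P\|G)+2s/N,$$
where the second inequality uses $G'\ge(1-\frac1N)^sG$. Put $Z'_t=\ln(P(x^t)/G'(x^t))$ and $M=s\ln(2N)$. By Lemma 3 and $s\ge n$, both $Z_t$ and $Z'_t$ are at most $M$.

Take $\lambda=\alpha/(9M)$. Applying Lemma 4 conditionally in each round shows that
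$$\exp\Big(\lambda\sum_t\big((1-\tfrac\alpha3)\mu_t-Z_t\big)\Big)\quad\text{and}\quad\exp\Big(\lambda\sum_t\big(Z'_t-(1+\tfrac\alpha3)\mu'\big)\Big)$$
each have expectation at most 1. By Markov's inequality, with probability at least $1-\delta$ both sums are at most $\ln(2/\delta)/\lambda$. Theorem 1 gives $\sum_tZ_t\le\sum_tZ'_t+R(G)$. On this event, therefore,
$$(1-\tfrac\alpha3)\sum_t\mu_t\le(1+\tfrac\alpha3)N\mu'+R(G)+18\,\alpha^{-1}M\ln(2/\delta).$$
Divide by $(1-\frac\alpha3)N$. The bound (5) follows from $1-\frac\alpha3\ge\frac23$, from $(1+\frac\alpha3)/(1-\frac\alpha3)\le1+\alpha$, and from $4s\le5M\ln(2/\delta)$. ∎

Thus $\tilde O(\kappa W/\eta)$ samples give expected excess divergence $\eta$, where $\tilde O$ hides logarithmic factors. The parameter $\alpha$ appears only in the analysis. Taking $\alpha=\eta/(2(\mathrm{KL}(P\|G)+\eta))$ gives excess $\eta$ with probability $1-\delta$, at the cost of a further $\tilde O\big(s(\mathrm{KL}(P\|G)+\eta)\ln(2/\delta)/\eta^2\big)$ samples.

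We next specialize to trees. The second part of the following corollary allows trees of any depth, under a population version of the balance condition of [12].

**Corollary 1.** *Let $\mathcal F$ be the conjunctions of at most $k$ literals, and run LAR with $L=H=D$. The time per example is $n^{O(kD)}$. Let $P$ be any distribution and $G$ a feature tree of size $s$.*

*(a) If $G$ has depth at most $D$, then*
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|G)+O\Big(\frac{sD(D+k\log n)+s\log N}N\Big).$$

*(b) Suppose instead that, at each F-node of $G$ active with positive probability under $P$, both values of the feature have conditional probability at least $c>0$. If $0<\eta<1$ and $D\ge c^{-1}\ln(s/\eta)$, the same bound holds with $\eta$ added, whatever the depth of $G$.*

*Proof.* For (a), use (4) with $W\le(D+1)s$ and $\kappa=O(D+k\log n)$.

For (b), replace each F-node that has exactly $D$ F-node ancestors, together with its subtree, by uniform leaves for the variables in its scope. The new tree has depth at most $D$ and size at most $s$. Each new leaf is active with probability at most $(1-c)^D$, and costs $\ln2$ when active. The deleted factors were at most 1. So the divergence grows by at most $s(1-c)^D\ln2\le\eta$. Now apply (a). ∎

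To compare with the conclusion of [12], we express divergence through the dependence that a tree ignores. For an A-node $A$ of a tree, define
$$\mathrm{Dep}(A)=\sum_{v\text{ child of }A}\mathrm{Ent}(\mathrm{scope}(v)\mid A)-\mathrm{Ent}(\mathrm{scope}(A)\mid A).$$
Entropies are under $P$, and conditioning on a node means conditioning on its being active. By the chain rule, $\mathrm{Dep}(A)$ is at most the sum, over the children, of the conditional mutual information between the child's scope and the rest of $\mathrm{scope}(A)$. These are the quantities that the nested context independence condition of [12] bounds.

**Lemma 5.** *Let $G$ be a feature tree in which each $F_v$ depends only on $\mathrm{scope}(v)$, and each $p_v$ is the law of $F_v$ under $P$ given that $v$ is active. Then*
$$\mathrm{KL}(P\|G)=\sum_AP(A\text{ active})\,\mathrm{Dep}(A).$$

*Proof.* Ignore nodes that are active with probability zero. At an F-node,
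$$\mathrm{Ent}(\mathrm{scope}(v)\mid v)=\mathrm{Ent}(F_v\mid v)+\sum_\beta p_v(\beta)\,\mathrm{Ent}(\mathrm{scope}(v)\mid v^\beta).$$
Starting at the root, apply this identity and the definition of $\mathrm{Dep}$ alternately. This yields
$$\mathrm{Ent}(V)=\sum_{v\text{ weighted}}P(v\text{ active})\,\mathrm{Ent}(F_v\mid v)-\sum_AP(A\text{ active})\,\mathrm{Dep}(A).$$
The first sum equals $\mathbb E_P[-\ln G]$. ∎

So LAR competes with the best set of splits of depth at most $L$, whether or not a recursive search would find them.

The hypothesis of Theorem 2 of [12], their $(j,\epsilon,m,\mathit{true})$ assumption with $m\ge1$, includes the following condition. It is obtained by taking the single feature $x_1$.

> $(\ast)$ For each value $\beta$ of $x_1$ with positive probability, $V$ is covered by sets $S$ of at most $j$ variables with $I(S,V\setminus S\mid x_1=\beta)\le\epsilon$.

**Corollary 2.** *If $P$ satisfies $(\ast)$, then LAR with $\mathcal F=V$ and $L=H=j$ takes time $n^{O(j)}$ per example, and*
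$$\mathbb E\,\mathrm{KL}(P\|Q)\le n\epsilon+O\Big(\frac{n2^j\big(j(j+\log n)+\log N\big)}N\Big).$$

*Proof.* Fix $\beta$. The function $f(S)=I(S,V\setminus S\mid x_1=\beta)$ is symmetric and submodular. Submodularity for $S$ and $V\setminus S'$ gives
$$f(S\setminus S')+f(S'\setminus S)\le f(S)+f(S').$$
If two sets of the cover intersect, we can therefore remove their intersection from one of them and keep $f\le\epsilon$. Repeating this gives a partition of $V$ into at most $n$ blocks, each of size at most $j$ and with $f\le\epsilon$.

Build a tree with an F-node $v$ on $x_1$ at the top, and let $v^\beta$ split $V$ into these blocks. If $\beta$ has probability zero, use singletons. Represent each block completely, by branching on all its variables but the last. Use the true conditional probabilities as parameters. This tree has depth at most $j$ and size $O(n2^j)$. Only $v^0$ and $v^1$ can have nonzero $\mathrm{Dep}$, and for each it is at most $n\epsilon$. Apply Lemma 5 and (4). ∎

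Neither $c$ nor the depth reached by LEM appears in this bound. The term $n\epsilon$ covers the whole joint distribution, whereas [12] allows mutual information exceeding $2n\epsilon$ at a single split of $V$. Corollary 2 does not, however, return a feature tree.

## 4 Inference and Implementation Details

To evaluate $Q(x)$, replay the training run and evaluate each $Q_t$ at $x$, in total time $O(N\tau)$. To sample from $Q$, choose $t$ uniformly and draw $x_1,\dots,x_n$ in turn from the forecasts $o_i$ of round $t$.

Conditional queries use the fact that Theorem 1 holds, with the same $G$, for every order of reading the variables.

**Proposition 1.** *Let $E$ and $Y$ be disjoint sets of variables, chosen independently of the sample. Run LAR reading $E$ first, then $Y$, then the rest. Any value $Q(x_Y\mid x_E)$ can be computed in time $O(N\tau)$, and the error*
$$\mathbb E_{x_E\sim P}\,\mathrm{KL}\big(P(x_Y\mid x_E)\,\|\,Q(x_Y\mid x_E)\big)$$
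*satisfies the bounds (4) and (5). With $\delta/3^n$ in place of $\delta$ on the right of (5), that bound holds with probability $1-\delta$ for all pairs $(E,Y)$ at once, using one sample.*

*Proof.* The marginal of $Q$ on the first $i$ variables read is $\frac1N\sum_t\prod_{i'\le i}o_{i'}(x_{i'})$, with the forecasts of round $t$ in the $t$-th term. The requested conditional is a ratio of two such marginals. By the chain rule, the error is at most $\mathrm{KL}(P\|Q)$. For the last claim, fix one order for each of the $3^n$ pairs and take a union bound. ∎

This is weaker than exact inference in a single feature graph. A new pair $(E,Y)$ needs a new pass through the data, answers from different orders need not be mutually consistent, and the guarantee is an average over the evidence.

## 5 Evaluation of the Bounds

We report no experiments. Instead we check the rate and the running time against lower bounds, both proved by standard arguments. For related sample lower bounds see [13].

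**Proposition 2.** *Let $1\le L\le n/2$ and $N\ge2^{L+1}$. For every estimator $\hat Q$ there is a distribution $P$, given by a feature tree over $\mathcal F=V$ of depth $L$ and volume at most $3n2^L$, such that*
$$\mathbb E\,\mathrm{KL}(P\|\hat Q)\ge\frac{n2^L}{12N}.$$

*Proof.* Let the first $L$ variables form a uniform vector $z$. Given $z$, let the others be independent, with $P(x_i=1\mid z)=\theta_{z,i}$. Branching on $z$ gives a tree of the stated depth and volume. Draw the parameters $\theta_{z,i}$ independently and uniformly from $[0,1]$.

By the chain rule and Pinsker's inequality,
$$\mathrm{KL}(P\|\hat Q)\ge2\sum_{i>L}\mathbb E_{x\sim P}\big(\theta_{z,i}-\hat Q(x_i=1\mid x_1,\dots,x_{i-1})\big)^2.$$
Given the training sample and $z$, the variables $x_{L+1},\dots,x_{i-1}$ of the fresh example are independent of $\theta_{z,i}$. So each squared error is, on average, at least the posterior variance of $\theta_{z,i}$. If $r$ training examples have prefix $z$, the expected posterior variance is $1/(6(r+2))$. Since $\mathbb Er=N2^{-L}$, Jensen's inequality shows that the average risk is at least
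$$\frac{n-L}{3(N2^{-L}+2)}\ge\frac{n2^L}{12N}.\qquad∎$$

On these trees, (4) with $H=L$ gives $O\big(n2^L(L+\log(nN))/N\big)$. The gap is a factor $O(L+\log(nN))$.

For $\mathcal F=V$ and $H\le n$, Lemma 3 gives time $2^{O(L)}n^{L+5}$ per example. The parity argument of Blum et al. [4] is evidence that the exponent must grow with $L$. A *statistical query* of tolerance $\sigma$ returns $\mathbb E_P\psi$ to within $\sigma$, for a chosen function $\psi:\{0,1\}^n\to[-1,1]$.

**Proposition 3.** *Let $1\le L<n$. Suppose a deterministic algorithm, using statistical queries of tolerance $\sigma$, finds $\hat Q$ with $\mathrm{KL}(P\|\hat Q)<1/8$ whenever $P$ is a feature tree of depth $L$ over $\mathcal F=V$. Then it makes at least $\sigma^2\big(\binom n{L+1}-1\big)$ queries in the worst case.*

*Proof.* For $|S|=L+1$, let $P_S$ be uniform on the assignments of even parity on $S$. This is a feature tree of depth $L$. Answer every query with its mean under the uniform distribution. The answer is valid for $P_S$ unless the Fourier coefficient $\hat\psi(S)$ exceeds $\sigma$ in absolute value. By Parseval's identity, each query excludes at most $\sigma^{-2}$ sets.

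With fewer queries than stated, two sets remain. Their distributions are at total variation distance $1/2$. By Pinsker's inequality, $\hat Q$ cannot have divergence below $1/8$ from both. ∎

## 6 Conclusions

For fixed context width and feature length, one can predict nearly as well as the best feature graph of polynomial size, in polynomial time and with no assumption on the data distribution. The class includes networks of large treewidth. The sample size is nearly linear in the volume of the competing graph and does not depend on branch probabilities. Compared with the theorem of Gogate, Webb and Domingos, we obtain a comparison with the best model and remove both assumptions, but we give up a feature tree as output.

Two questions remain. Our running time is exponential in the context width, so we obtain no efficient agnostic guarantee for deep trees with very unbalanced branches. We also do not know whether the bound of Theorem 2 can be attained efficiently by a single model with exact marginal inference.
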